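# Tame Law-Invariant Convex Risk Measures with Small Linear Programs Are Piecewise Bidual

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional value at risk and the expectile are optimal values of bidual linear programs that have the same form on every probability space and need $O(n)$ inequalities on $n$ scenarios. This paper proves a converse. Let $\rho$ be a law-invariant convex risk measure whose dependence on finite distributions is tame (for instance, semialgebraic). Suppose that, for some $\varepsilon>0$ and infinitely many $n$, it has an exact linear program with at most $(1-\varepsilon)n\log_2 n$ inequalities for each choice of $n$ scenario probabilities. No symmetry or common form is required of these programs. Then finitely many fixed bidual programs reproduce all the values and subgradients of $\rho$, and minimizing $\rho$ reduces to finitely many programs of size $O(n)$. If complementarity constraints are allowed, the condition becomes necessary and sufficient, the order $n\log n$ is sharp, and $\rho$ has a single fixed representation like that of the value at risk. Whether a single program without complementarity always suffices is left open.

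**Keywords:** convex risk measure; bidual representation; linear programming; extended formulation; convex order

**JEL Classification:** C61; C02; G32

## 1. Introduction

Risk measures are easiest to optimize when they can be written as small linear programs. Rockafellar and Uryasev (2000) found such a program for the conditional value at risk (CVaR). Balbás et al. (2023) showed that the expectile has a program made of the same block: one splits the position into a constant and two non-negative random variables, and links the constant to their expectations. They call these programs bidual representations. The value at risk (VaR) has a similar one with complementarity constraints (Balbás et al. 2017).

How far does this method reach? A risk measure might owe its tractability to an entirely different construction, one that changes with the number of scenarios, depends nonlinearly on their probabilities, and treats them asymmetrically. We show that, for tame law-invariant convex risk measures, such constructions yield only piecewise bidual risk measures until their size reaches $n\log_2 n$. More precisely, exactly one of the following alternatives holds (Theorem 3).

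- Finitely many fixed bidual programs reproduce every value and every subgradient of the risk measure.
- For suitable probabilities on $n$ scenarios, every exact linear, mixed-binary or linear complementarity model has size at least $(1-o(1))n\log_2 n$.

Earlier work on risk measures mostly starts from a program and studies its properties, as in the polyhedral risk measures of Eichhorn and Römisch (2005) and the models surveyed by Mansini et al. (2014). Levin and Chandrasekaran (2023) study convex sets with one equivariant description for all dimensions. For extended formulations, strong structural results are available under symmetry (Yannakakis 1991; Pashkovich 2014), but symmetry is a real restriction (Kaibel et al. 2012). Without symmetry, the closest result is that of Goemans (2015), who showed that the permutahedron needs $\Theta(n\log n)$ inequalities. We borrow his face-counting idea and his use of sorting networks. We know of no published result that recovers fixed programs from a size bound on arbitrary formulations.

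Section 2 fixes the terminology. Section 3 shows, without tameness, that small models force every loss to have a mean-preserving spread with boundedly many values and the same risk. Section 4 contains the central step: the linear relations satisfied by these spreads belong to a finite list that does not depend on the probabilities. Section 5 gives the characterization and its consequence for optimization. Section 6 tests the hypotheses on examples, and Section 7 discusses the limitations.

## 2. Risk Measures and Their Representations

### 2.1. Risk Measures and Convex Order

Let $\Omega=(0,1)$ with Lebesgue measure. Random variables are losses, so signs are opposite to those in Balbás et al. (2023). Throughout, a *risk measure* is a law-invariant, convex and increasing map $\rho:L^\infty\to\mathbb R$ such that $\rho(y+c)=\rho(y)+c$ for $c\in\mathbb R$.

Let $q_y$ be the non-increasing rearrangement of $y$, and put
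$$L_y(t)=\int_0^t q_y(s)\,ds,\qquad 0\le t\le1 .$$
Thus $L_y(t)=t\,CVaR_{1-t}(y)$. These functions form the cone $\mathcal L$ of concave Lipschitz functions vanishing at $0$. The slopes of $L_y$ are the values of $y$.

We use three known facts (Denneberg 1994; Jouini et al. 2006; Filipović and Svindland 2012; Föllmer and Schied 2016).

**(P1)** The line $a+\theta t$ lies above $L_y$ on $[0,1]$ if and only if $a\ge\mathbb E((y-\theta)^+)$.

**(P2)** For $y,z\in L^2$, the maximum of $\mathbb E(y'z)$ over all $y'$ distributed as $y$ is $\int_0^1q_yq_z$. It is attained at $y$ if and only if $y$ and $z$ are co-monotonic. In that case both are non-decreasing Lipschitz functions of $y+z$.

**(P3)** Every risk measure is lower semicontinuous for the $L^2$ norm, and $L_y\le L_{y'}$ implies $\rho(y)\le\rho(y')$. In particular, taking a conditional expectation does not increase risk.

We write $\rho(L_y)=\rho(y)$. This defines an increasing convex function on $\mathcal L$.

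Let $\Delta_n$ be the set of strictly positive probability vectors in $\mathbb R^n$. For $p\in\Delta_n$, partition $\Omega$ into $n$ scenarios with these probabilities, and let $\rho_p:\mathbb R^n\to\mathbb R$ be the restriction of $\rho$ to the losses that are constant on each scenario.

A *subgradient* of $\rho$ at $y$ is a $z\in L^2$ such that $\rho(y')\ge\rho(y)+\mathbb E(z(y'-y))$ for all $y'\in L^\infty$. It is necessarily non-negative. By conditioning, every subgradient of $\rho_p$, written as a density, is a subgradient of $\rho$.

We call $\rho$ *tame* if all the functions $(p,x)\mapsto\rho_p(x)$ are definable in one o-minimal expansion of the real field (van den Dries 1998). Semialgebraic functions qualify. So do functions given by finite formulas involving arithmetic, powers, exponentials, logarithms, case distinctions and finite-dimensional optimization (Wilkie 1996).

### 2.2. Bidual Programs and Finite Models

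**Definition 1.** A *bidual program* with $d$ blocks is a problem
$$\text{Min } r\quad\begin{cases}y=\theta_j+\lambda_j^+-\lambda_j^-,\qquad \lambda_j^+,\lambda_j^-\ge0,\qquad j=1,\dots,d,\\ \big(r,(\theta_j,\mathbb E(\lambda_j^+),\mathbb E(\lambda_j^-))_{j\le d}\big)\in V,\end{cases}\tag{1}$$
whose infimum is finite for every $y\in L^\infty$. Here $V\subset\mathbb R^{3d+1}$ is a fixed affine subspace, and the decision variables are $r,\theta_j\in\mathbb R$ and $\lambda_j^\pm\in L^\infty$.

With one block, the equation $r=\theta+\mathbb E(\lambda^+)/\mu$ gives $CVaR_{1-\mu}$. For $0<\mu<1/2$, the equations $r=\theta$ and $(1-\mu)\mathbb E(\lambda^+)=\mu\,\mathbb E(\lambda^-)$ give the expectile.

The first line of (1) allows $\mathbb E(\lambda_j^+)$ to be any number that is at least $\mathbb E((y-\theta_j)^+)$. Conditioning on a partition preserves feasibility when $y$ is measurable for it. Hence, on $n$ scenarios, (1) is a linear program with $2dn$ inequalities.

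**Definition 2.** A *complementarity representation* of $\rho$ is one fixed problem that minimizes a real unknown $r$ over finitely many real and bounded random unknowns. It has finitely many constraints, of two kinds:

- linear equations or inequalities, with constant coefficients, in $y$, the unknowns and their expectations;
- conditions that the product of two non-negative unknowns vanishes.

Its minimum must be attained and equal $\rho(y)$ for every $y$. If $y$ is measurable for a finite partition, some solution must be measurable for that partition.

**Definition 3.** A *model of size* $s$ for $\rho_p$ is an identity
$$\rho_p(x)=\min\{r:\ A(r,x,w,\xi)=c,\ \ \xi\in\mathbb R^s_+,\ \ \xi_i\xi_j=0\text{ for }(i,j)\in\mathcal C\},\tag{2}$$
valid for all $x\in\mathbb R^n$, where $A$ is linear and $w$ is a finite vector of free variables. Let $s_n(\rho)\le\infty$ be the supremum over $p\in\Delta_n$ of the smallest size of a model for $\rho_p$.

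Equations and free variables are not counted. Linear programs with $s$ inequalities correspond to $\mathcal C=\emptyset$, and a binary variable adds two to the size. If $\rho_p$ has a model, its epigraph is a convex finite union of polyhedra, so $\rho_p$ is polyhedral.

**Remark 1.** Complementarity can express a choice among finitely many systems of linear inequalities. Introduce $\kappa_l\ge0$ with $\sum_l\kappa_l=1$, and relax every inequality of system $l$ by a variable $\sigma_l\ge0$ satisfying $\kappa_l\sigma_l=0$. The size is proportional to the total number of inequalities.

## 3. Linking Size and Order

**Definition 4.** A *majorant* of $L\in\mathcal L$ is an $H\in\mathcal L$ such that $H\ge L$, $H(1)=L(1)$, $\rho(H)=\rho(L)$, and the slopes of $H$ lie between the extreme slopes of $L$. The *order* of $\rho$ is the least $K$ such that every $L$ has a majorant with at most $K$ affine pieces. It is infinite if no such $K$ exists.

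Let $N_n(\rho)$ be the least $N$ such that, for every $p\in\Delta_n$, the graph of $\rho_p$ can be covered by $N$ relatively open convex subsets of its epigraph. The feasible points of (2) with a given support of $\xi$ form a relatively open convex set, and so does their projection on $(x,r)$. Therefore
$$N_n(\rho)\le2^{s_n(\rho)}.\tag{3}$$

**Lemma 1.** *Let $m,k,h$ be positive integers with $n\ge m+kh$ and $N_n(\rho)<(k!)^h$. Then every $L\in\mathcal L$ with at most $m$ pieces has a majorant with at most $k+1$ pieces.*

**Proof.** Put $r=\rho(L)$. The majorants of $L$ whose kinks are among those of $L$ form a non-empty compact set. Choose one, $L_y$, with the largest integral, and suppose that $y$ takes at least $k+2$ values.

Select $k$ values of $y$ other than the largest and the smallest. From each of their level sets, separate $h$ events of the same small probability $\eta$. Together with the remainders of the level sets, this gives at most $m+kh$ scenarios. Split a remainder further to obtain exactly $n$.

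Arrange the small events in $h$ rows, each containing every selected value once. Permuting the values within the rows produces $(k!)^h$ distinct losses with the law of $y$. Two of the corresponding points of the graph lie in the same relatively open convex subset of the epigraph. The segment joining them can therefore be prolonged inside the epigraph. After relabeling the small events, we obtain a permuted loss $y^\circ\ne y$ such that
$$\rho\big(y+\varepsilon(y-y^\circ)\big)\le r$$
for small $\varepsilon>0$. By (P3), the same bound holds for
$$y'=y+\varepsilon\big(y-\mathbb E(y^\circ\mid y)\big).$$

For small $\varepsilon$, the loss $y'$ has the same level sets as $y$, in the same order. It also has the same extreme values and mean. For every upper level set $B=\{y\ge c\}$,
$$L_{y'}(\mathbb P(B))-L_y(\mathbb P(B))=\varepsilon\,\mathbb E\big((y-y^\circ)1_B\big)\ge0 .$$
Equality forces $B=\{y^\circ\ge c\}$, so it cannot hold for every $c$. Thus $L_{y'}$ is an admissible majorant with a larger integral, a contradiction. □

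The next lemma shows that the order can be tested on losses with few values.

**Lemma 2.** *If every $L\in\mathcal L$ with at most $2K+1$ pieces has a majorant with at most $K$ pieces, then the order of $\rho$ is at most $K$.*

**Proof.** Fix $L\in\mathcal L$. Let $\mathcal H$ consist of the $H\in\mathcal L$ with at most $K$ pieces, slopes between the extreme slopes of $L$, $H(1)=L(1)$ and $\rho(H)\le\rho(L)$. This set contains $t\mapsto tL(1)$, and it is compact in the uniform norm by (P3).

A convex combination of two members of $\mathcal H$ has at most $2K-1$ pieces and risk at most $\rho(L)$. By hypothesis, it is dominated by a member of $\mathcal H$. We must show that $L$ is dominated by a member too.

Suppose first that $L$ is piecewise affine and is not dominated. By concavity, domination can be checked at the kinks of $L$. Let $S$ be a minimal set of kinks on which no member dominates $L$. Choose $H\in\mathcal H$ minimizing
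$$c=\max_{t\in S}\,(L(t)-H(t))>0 .$$

If $L(t_0)-H(t_0)<c$ for some $t_0\in S$, take $H'\in\mathcal H$ dominating $L$ on $S\setminus\{t_0\}$. For small $\varepsilon>0$, a member dominating $(1-\varepsilon)H+\varepsilon H'$ then contradicts the minimality of $c$. Hence $H=L-c$ on all of $S$.

No three kink points of the graph of $L$ are collinear. Each piece of $H$ therefore contains at most two points of $S$, and $|S|\le2K$. The linear interpolant of $L$ on $S\cup\{0,1\}$ has at most $2K+1$ pieces and lies below $L$. Its majorant with at most $K$ pieces belongs to $\mathcal H$ and dominates $L$ on $S$, a contradiction.

For general $L$, the case just proved shows that every finite interpolant is dominated by a member of $\mathcal H$. Compactness gives a member dominating $L$. By (P3), it is a majorant. □

**Theorem 1.** *If $k\ge1$ and the order of $\rho$ exceeds $k+1$, then*
$$s_n(\rho)\ge\log_2N_n(\rho)\ge\Big(\Big\lfloor\frac{n-3}{k}\Big\rfloor-2\Big)\log_2k!\tag{4}$$
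*for every $n$. If the order is infinite, both $s_n(\rho)$ and $\log_2N_n(\rho)$ are at least $(1-o(1))\,n\log_2n$.*

**Proof.** Let $h=\lfloor(n-3)/k\rfloor-2$, which we may assume positive. If the second inequality in (4) failed, Lemma 1 with $m=2k+3$ and Lemma 2 with $K=k+1$ would bound the order by $k+1$. The first inequality is (3). For infinite order, take $k=\lfloor n/\log n\rfloor$ and apply Stirling's formula. □

**Remark 2.** A violation of (4) for a single $n$ already bounds the order on all of $L^\infty$. Also, since $k!\ge(k/e)^k$, the order is at most $e2^C+2$ whenever $s_n(\rho)\le Cn$ for infinitely many $n$.

## 4. Linking Order and Bidual Programs

In this section, $\rho$ is tame, has finite order $K$, and every $\rho_p$ is polyhedral.

Fix $d\le K$. Let $\mathcal A_d$ be the space of tuples $\ell=(\ell_1,\dots,\ell_d)$ of lines $\ell_j(t)=a_j+\theta_jt$ with $a_1=0$. A *system of windows* $T$ is a choice of points
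$$0=u_1<v_1<u_2<v_2<\dots<u_d<v_d=1 .$$
These systems form an open subset of $\mathbb R^{2d-2}$, which is a single point if $d=1$.

Let $\ell_T$ be the continuous function that equals $\ell_j$ on the window $[u_j,v_j]$ and is affine between windows. Let $p$ list the lengths of the $2d-1$ intervals and $x$ the slopes of $\ell_T$ on them. Define
$$F_T(\ell)=\rho_p(x).$$
This is a finite polyhedral convex function on $\mathcal A_d$. It is definable jointly in $(T,\ell)$, and it equals $\rho(\ell_T)$ whenever $\ell_T$ is concave.

For $\ell^*\in\mathcal A_d$, consider the affine subspace
$$V(T,\ell^*)=\{(r,\ell):\ r-F_T(\ell^*)=\gamma(\ell-\ell^*)\ \text{ for all }\gamma\in\partial F_T(\ell^*)\}.\tag{5}$$
Say that $V$ *occurs* at $T$ if it has this form for some $\ell^*$. Call $V$ *persistent* if it occurs at every $T$ in some non-empty open set.

**Lemma 3.** *There are only finitely many persistent subspaces.*

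**Proof.** Write $F_T$ as a maximum of finitely many affine functions. Then (5) is the intersection of the graphs of those active at $\ell^*$. Hence finitely many subspaces occur at each $T$.

Encode an affine subspace by its orthogonal projection map. The set of pairs $(T,V)$ such that $V$ occurs at $T$ is definable and has finite fibers over $T$. Its dimension is therefore at most $2d-2$.

The persistent subspaces form a definable set, and the fiber over each has dimension $2d-2$. By the fiber dimension formula (van den Dries 1998, chap. 4), this set has dimension at most zero, so it is finite. □

For a persistent $V$, define
$$\rho_V(y)=\inf\{r:\ (r,\ell)\in V,\ \ \ell_j\ge L_y\text{ on }[0,1]\text{ for all }j\}.\tag{6}$$
By (P1), this is problem (1) with $a_j=\mathbb E(\lambda_j^+)$. The functional $\rho_V$ is law-invariant, convex and increasing.

Adding $ct$ to every line adds $c$ to $F_T$. Consequently, $V$ is invariant under this operation combined with $r\mapsto r+c$, and $\rho_V(y+c)=\rho_V(y)+c$. It follows that, if $\rho_V$ is finite at one point, then it is a risk measure and (6) is a bidual program.

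**Lemma 4.** *Let $z$ be a subgradient of $\rho$ at $y$, and suppose that both are continuous non-increasing functions on $[0,1]$. Then there is a persistent $V$, with $d\le K$, such that $\rho_V(y)=\rho(y)$ and $z$ is a subgradient of $\rho_V$ at $y$.*

**Proof.** Put $L=L_y$ and $r^*=\rho(y)$. Let $\tau$ be the finite positive measure on $(0,1]$ with $\tau([t,1])=z(t)$. By (P2) and Fubini's theorem,
$$\mathbb E(zy')\le\int L_{y'}\,d\tau,\tag{7}$$
with equality for non-increasing $y'$. Hence
$$\rho(L')\ge r^*+\int(L'-L)\,d\tau\qquad\text{for all }L'\in\mathcal L.\tag{8}$$

*Step 1: tangent lines.* Take a majorant of $L$ with slopes $\theta_1>\dots>\theta_d$, where $d\le K$. Definition 4 forces $\theta_1=y(0)$ and $\theta_d=y(1)$. Let $\ell_j^*$ be the tangent to $L$ with slope $\theta_j$. The function $H=\min_j\ell_j^*$ lies between $L$ and the majorant, so $\rho(H)=r^*$.

The line $\ell_j^*$ touches $L$ exactly on $I_j=\{y=\theta_j\}$. Since $y$ is continuous, these are non-empty disjoint compact intervals, with $0\in I_1$ and $1\in I_d$. The lines $\ell^*_j$ and $\ell^*_{j+1}$ cross at a point $t_j$ strictly between $I_j$ and $I_{j+1}$. Applying (8) to $H$ shows that $\tau$ is concentrated on $\{H=L\}=\bigcup_jI_j$.

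*Step 2: adapted windows.* Call $T$ adapted if
$$\max I_j<v_j<t_j<u_{j+1}<\min I_{j+1}\qquad\text{for }j<d .$$
For such $T$, the successive slopes of $\ell_T^*$ decrease strictly. Thus $\ell_T$ is concave for all $\ell$ near $\ell^*$, and (8) gives
$$F_T(\ell)\ge r^*+\gamma^*(\ell-\ell^*),\qquad\text{where}\quad\gamma^*(\ell)=\sum_j\int_{I_j}\ell_j\,d\tau .$$
Moreover, $\ell_T^*\le H$. Therefore $F_T(\ell^*)=r^*$, and convexity gives $\gamma^*\in\partial F_T(\ell^*)$.

*Step 3: persistence.* Let $T$ and $T'$ be adapted, with each window of $T'$ contained in the corresponding window of $T$. For $\ell$ near $\ell^*$, the function $\ell_{T'}$ is an interpolant of the concave function $\ell_T$. Hence $F_{T'}\le F_T$ near $\ell^*$, with equality at $\ell^*$. It follows that
$$\partial F_{T'}(\ell^*)\subset\partial F_T(\ell^*).$$

Choose an adapted $T$ for which $\partial F_T(\ell^*)$ has the smallest dimension. For every $T'$ as above, the two subdifferentials then have the same affine hull. The subspace (5) depends on the subdifferential only through this hull, so $V(T',\ell^*)=V(T,\ell^*)$. The set of these $T'$ has non-empty interior. Thus $V=V(T,\ell^*)$ is persistent.

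*Step 4: conclusion.* The pair $(r^*,\ell^*)$ is feasible in (6) for $y$, so $\rho_V(y)\le r^*$. If $(r,\ell)$ is feasible for any $y'$, then (5) and (7) give
$$r-r^*=\gamma^*(\ell-\ell^*)\ge\int(L_{y'}-L)\,d\tau\ge\mathbb E\big(z(y'-y)\big).$$
Both assertions follow. □

For a general pair, $y$ and $z$ may jump at the same point, leaving no room for the windows. We smooth both at once through the proximal parametrization of Minty (1962) and Moreau (1965).

**Theorem 2.** *Let $\rho$ be a tame risk measure of finite order $K$ such that every $\rho_p$ is polyhedral. There are finitely many bidual programs with at most $K$ blocks, whose values $\rho_1,\dots,\rho_M$ are risk measures, with the following property. Whenever $z$ is a subgradient of $\rho$ at $y$, there is an index $b$ such that $\rho_b(y)=\rho(y)$ and $z$ is a subgradient of $\rho_b$ at $y$.*

**Proof.** Take all finite-valued $\rho_V$ with $V$ persistent and $d\le K$. Lemma 3 makes this a finite list.

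Define on $L^2$
$$\rho^*(z)=\sup_{y\in L^\infty}\{\mathbb E(yz)-\rho(y)\},\qquad\bar\rho(y)=\sup_{z\in L^2}\{\mathbb E(yz)-\rho^*(z)\}.$$
By (P3), $\bar\rho$ is a lower semicontinuous convex extension of $\rho$, with the same subgradients at bounded losses. By (P2), $\rho^*$ is law-invariant and
$$\bar\rho(y)+\rho^*(z)\ge\int_0^1q_yq_z .$$
When $z\in\partial\bar\rho(y)$, the left side equals $\mathbb E(yz)$. Hence $y$ and $z$ are co-monotonic.

Now let $z$ be a subgradient at $y\in L^\infty$. The desired conclusion reads $\rho_b(y)=\rho(y)$ and $\rho_b(y)+\rho_b^*(z)=\mathbb E(yz)$, so it depends only on the joint law of $(y,z)$. We may therefore assume that both are non-increasing.

Choose continuous non-increasing functions $w_i$ on $[0,1]$ converging to $y+z$ in $L^2$. The proximal map of $\bar\rho$ gives decompositions
$$w_i=y_i+z_i,\qquad z_i\in\partial\bar\rho(y_i).$$
This map is non-expansive, so $y_i\to y$ and $z_i\to z$ in $L^2$. Furthermore, $\rho(y_i)\to\rho(y)$, because
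$$\mathbb E(z(y_i-y))\le\bar\rho(y_i)-\rho(y)\le\mathbb E(z_i(y_i-y)).$$

By (P2), $y_i$ and $z_i$ are non-decreasing Lipschitz functions of $w_i$. They are thus bounded, continuous and non-increasing, and Lemma 4 applies. Along a subsequence it gives the same index $b$, so that $\rho_b(y_i)=\rho(y_i)$ and
$$\rho_b(y')\ge\rho(y_i)+\mathbb E(z_i(y'-y_i))\qquad\text{for all }y'\in L^\infty .$$
In the limit, $\rho_b(y')\ge\rho(y)+\mathbb E(z(y'-y))$. Finally, (P3) applied to $\rho_b$ gives $\rho_b(y)\le\lim_i\rho_b(y_i)=\rho(y)$. □

## 5. Characterization and Optimization Problems

**Theorem 3** (Characterization)**.** *For a law-invariant convex risk measure $\rho$, the following assertions are equivalent.*

*(a) $\rho$ is tame and $\liminf_n s_n(\rho)/(n\log_2n)<1$.*

*(b) There are finitely many bidual programs, with values $\rho_1,\dots,\rho_M$, such that every subgradient of $\rho$ at any $y$ is a subgradient at $y$ of some $\rho_b$ with $\rho_b(y)=\rho(y)$.*

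*(c) There are finitely many bidual programs such that $\rho(y)\in\{\rho_1(y),\dots,\rho_M(y)\}$ for every $y\in L^\infty$.*

*(d) $\rho$ has a complementarity representation.*

*(e) The functions $(p,x)\mapsto\rho_p(x)$ are semialgebraic and $s_n(\rho)=O(n)$.*

We call these risk measures *piecewise bidual*.

**Proof.** $(a)\Rightarrow(b)$. The order is finite by Theorem 1. For arbitrarily large $n$, every $\rho_p$ with $p\in\Delta_n$ has a model and is polyhedral. Splitting scenarios shows that every $\rho_p$ is a restriction of one of these. Theorem 2 now applies.

$(b)\Rightarrow(c)$. Every loss with finitely many values has a subgradient. Such losses are uniformly dense in $L^\infty$, so it suffices to check that each $\rho_b$ is continuous. It is finite and convex. Put $y_0=1_B-1_{B^c}$ with $\mathbb P(B)=1/2$. Every $y$ with $|y|\le1/2$ is dominated in convex order by $y_0+\mathbb E(y)$, and (1) then gives $\rho_b(y)\le\max\{\rho_b(y_0-1),\rho_b(y_0+1)\}$. Thus $\rho_b$ is bounded above near zero, and hence continuous.

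$(c)\Rightarrow(d)$. *Step 1: the order is finite.* Fix $p\in\Delta_n$. The epigraph of each $\rho_b$ on $\mathbb R^n$ is a projection of a polyhedron with $O(n)$ inequalities, so it has $2^{O(n)}$ faces. The relative interiors of its proper faces project to a partition of $\mathbb R^n$ into relatively open convex sets on which $\rho_b$ is affine.

Intersect these $M$ partitions, and refine the result by the signs of all differences $\rho_b-\rho_{b'}$. This gives $2^{O(n)}$ relatively open convex sets, uniformly in $p$. On each, any two of the $\rho_b$ agree everywhere or nowhere, so the continuous function $\rho_p$ coincides with one of them. Hence $N_n(\rho)\le2^{O(n)}$, and the order $K$ is finite by Theorem 1.

*Step 2: dependence on the probabilities.* Fix $n$. Put the bidual programs in standard form and apply Cramer's rule to a basic optimal solution. This shows that $\rho_p(x)$ always belongs to a finite list of expressions $f_i(p,x)$. Each is affine in $x$, has coefficients rational in $p$, and is defined where a polynomial in $p$ does not vanish.

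The function $\rho_p(x)$ is jointly continuous. Indeed, it is $1$-Lipschitz in $x$. For fixed $x$ and $p'\to p$, the corresponding functions $L',L\in\mathcal L$ agree on a fixed interval starting at $0$, and $L'\to L$ uniformly. Thus eventually $|L'(t)-L(t)|\le\varepsilon t$, which gives $|\rho(L')-\rho(L)|\le\varepsilon$.

Partition $\Delta_n\times\mathbb R^n$ into finitely many connected semialgebraic sets on which the denominators and the differences $f_i-f_j$, where defined, have constant signs. By continuity, $\rho_p(x)$ equals one $f_i$ on each set. It is therefore semialgebraic.

For fixed $p$, the sets $\{\rho_p=f_i(p,\cdot)\}$ with non-empty interior cover $\mathbb R^n$. By convexity, the corresponding $f_i$ lie below $\rho_p$. Consequently,
$$\rho_p(x)=\max_{i\in J(p)}f_i(p,x),\qquad J(p)=\{i:\ f_i(p,\cdot)\text{ is defined and lies below }\rho_p\}.$$

Each set $\{p:J(p)=J\}$ is semialgebraic. It is thus a finite union of sets given by polynomial equations and strict inequalities. A condition $Q(p)>0$ means that $Q(p)w=1$ for some $w\ge0$, and a quotient can likewise be replaced by a new variable.

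Now let $m=2K-1$. Let $E$ be the set of $(p,x,r)$, with $p$ in the closed simplex of $\mathbb R^m$, such that the law $\sum_ip_i\delta_{x_i}$ has risk at most $r$. Apply the preceding argument to each possible support of $p$. It describes $E$ by a choice among finitely many systems that are linear in $x$, $r$ and auxiliary real variables, with coefficients polynomial in $p$. Further variables reduce these systems to linear constraints with constant coefficients and definitions of the form $w'=p_iw$.

*Step 3: the representation.* Introduce random unknowns $e_1,\dots,e_m\ge0$ with $\sum_ie_i=1$ and $e_ie_j=0$ for $i\ne j$. They are the indicators of a partition. Put $p_i=\mathbb E(e_i)$.

For a real unknown $w$, the constraints
$$w=\sum_i(w_i^+-w_i^-),\qquad w_i^\pm\ge0,\qquad w_i^\pm e_j=0\quad(j\ne i)$$
on new random unknowns force $w_i^+-w_i^-=we_i$, whose expectation is $p_iw$. By Step 2 and Remark 1, we can therefore impose $(p,x,r)\in E$. We can also form the random variable $Y=\sum_ix_ie_i$.

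Finally, impose for each $i$, with new non-negative random unknowns,
$$y-x_i=\lambda_i^+-\lambda_i^-,\qquad Y-x_i=\nu_i^+-\nu_i^-,\qquad\nu_i^+\nu_i^-=0,\qquad\mathbb E(\lambda_i^+)\le\mathbb E(\nu_i^+).$$
By (P1), these constraints can be met exactly when $L_y\le L_Y$. Every feasible point thus satisfies $\rho(y)\le\rho(Y)\le r$.

The value $r=\rho(y)$ is attained by taking $L_Y$ to be a majorant $H$ of $L_y$ with at most $K$ pieces. If $y$ is measurable for a finite partition, order its scenarios by decreasing loss and let $L_Y$ interpolate $H$ at their cumulative probabilities. This interpolant lies between $L_y$ and $H$ and has at most $2K-1$ pieces. It gives a solution measurable for the partition.

$(d)\Rightarrow(e)$. On $n$ scenarios, the representation is a model of size $O(n)$ whose coefficients are affine in $p$. Its value is semialgebraic by the Tarski–Seidenberg theorem.

$(e)\Rightarrow(a)$ is immediate. □

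Since (b) matches subgradients as well as values, it transfers optimality conditions. This extends the reduction of risk minimization to linear programming in Balbás et al. (2023, Theorem 6).

**Corollary 1.** *Let $\rho$ be piecewise bidual, with $\rho_1,\dots,\rho_M$ as in Theorem 3(b). Let $X$ be a closed convex subset of a Euclidean space, and let $\beta(x)$ be a loss on $n$ scenarios that is affine in $x$. Every solution of*
$$\text{Min }\{\rho(\beta(x)):x\in X\}\tag{9}$$
*solves, with the same value, one of the problems*
$$\text{Min }\{\rho_b(\beta(x)):x\in X\},\qquad b=1,\dots,M.\tag{10}$$
*If (9) is solvable, its solution of least norm is the solution of least norm of one of the problems (10).*

**Proof.** For $\varepsilon\ge0$, let $x_\varepsilon$ minimize $\rho(\beta(x))+\varepsilon\|x\|^2$ on $X$. Since $\rho_p$ is finite and convex, the optimality conditions provide a subgradient $z$ at $\beta(x_\varepsilon)$ such that $x_\varepsilon$ minimizes $\mathbb E(z\beta(x))+\varepsilon\|x\|^2$ on $X$. By (b), it also minimizes $\rho_b(\beta(x))+\varepsilon\|x\|^2$ for some $b$, with the same value. Taking $\varepsilon=0$ proves the first assertion.

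As $\varepsilon\downarrow0$, the points $x_\varepsilon$ converge to the least-norm solution $x^*$ of (9). Along a sequence, $b$ is constant, and passing to the limit shows that $x^*$ solves (10). Any other solution $x'$ of that problem satisfies $\|x_\varepsilon\|\le\|x'\|$ along the sequence. Hence $\|x^*\|\le\|x'\|$. □

If $X$ is polyhedral, each problem (10) is a linear program with $O(n)$ inequalities besides those defining $X$. A solvable problem (9) is thus solved by comparing at most $M$ candidates. The list $\rho_1,\dots,\rho_M$ does not depend on $n$, $p$, $X$ or $\beta$.

## 6. Illustrative Examples

### 6.1. Co-Monotonic Additivity and the Size Threshold

A coherent co-monotonically additive risk measure has the form $\int_{[0,1]}CVaR_{1-t}\,d\kappa(t)$, where $\kappa$ is a probability measure and $CVaR_1$ is the essential supremum (Kusuoka 2001). If $\kappa$ has finite support, this is the value of one bidual program.

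Otherwise the order is infinite. Indeed, a piecewise affine majorant of a strictly concave $L$ touches it at finitely many points. Equality of risks forces $\kappa$ to be concentrated on these points. Theorem 1 therefore applies, with no tameness assumption.

One such measure is $\rho(y)=2\int_0^1L_y(t)\,dt$, the expected maximum of two independent copies of $y$. Here
$$\rho_p(x)=\sum_{i,j}p_ip_j\max\{x_i,x_j\}=\sum_ip_i(p_ix_i+2S_i),$$
where $S_i$ is the sum of $p_jx_j$ over the scenarios preceding $i$ in an ordering by decreasing loss.

Take a sorting network with $O(n\log n)$ comparators (Ajtai et al. 1983). Send the pairs $(x_i,p_ix_i)$ through it, sorting by the first entry. Form the partial sums of the second entries and send them back along the same paths. Each comparator is a choice between two linear systems of constant size, so Remark 1 gives a model of size $O(n\log n)$.

This tame risk measure is not piecewise bidual, and $s_n(\rho)=\Theta(n\log n)$. The order of the threshold in Theorem 3 is therefore optimal.

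### 6.2. The Role of Tameness

Consider the coherent risk measure
$$\rho(y)=\sup_{s\in\{1,1/2,1/4,\dots\}}\{(1-s)\mathbb E(y)+L_y(s)\}.$$
Like the expectile, it is an envelope of mean–CVaR mixtures. If $\mathbb P(B)=t\in(0,1)$, then $\rho(1_B)=2t-t^2$ exactly when $t$ is a power of $1/2$. An infinite discrete set is not definable, so $\rho$ is not tame. By Theorem 3, it is not piecewise bidual.

Nevertheless, $s_n(\rho)=O(n)$. With $O(n)$ complementarity constraints, select a non-empty event $B$ on which $y\ge\mathbb E(y)$ and outside which $y\le\mathbb E(y)$. The concave function $L_y(s)-s\mathbb E(y)$ is maximal at $s=\mathbb P(B)$. Hence only the two ends of a dyadic interval $[2^{-j-1},2^{-j}]$ containing $\mathbb P(B)$ matter. Two blocks bound $L_y$ at these ends, and each possible $j$ requires a system of constant size.

It remains to count the indices $j$. Order $p_1\le\dots\le p_n$ and put $P_i=p_1+\dots+p_i$. An event whose last scenario is $i$ has probability in $[p_i,P_i]$. The part of this interval outside $[p_{i-1},P_{i-1}]$ lies in $[P_i/2,P_i]$. By induction, $2n$ dyadic intervals cover all positive event probabilities, and Remark 1 completes the model. Thus tameness cannot be removed from Theorem 3(a).

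## 7. Discussion and Conclusions

### 7.1. Discussion

We have not proved that the finitely many programs of Theorem 3(b) can be merged into one linear program. The single representation in (d) uses complementarity, as do the upper bounds in Section 6. Whether every piecewise bidual risk measure has purely linear models of size $O(n)$ remains open.

There are two further limitations. The size hypothesis concerns all scenario probabilities, and the proof of Lemma 1 uses unequal ones. Nothing is claimed under a hypothesis on equally likely scenarios alone. Also, although Remark 2 bounds the number of blocks, Lemma 3 gives no explicit bound on the number of programs.

### 7.2. Conclusions

Among tame law-invariant convex risk measures, the block shared by CVaR and expectiles accounts for all those with exact models of size at most $(1-\varepsilon)n\log_2n$. Each such measure has its values and subgradients reproduced by finitely many fixed bidual programs, can be minimized through them, and has one fixed representation with complementarity. Every other measure in the class needs size $(1-o(1))n\log_2n$ for some scenario probabilities, however the model is designed.
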